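# Small Probabilistic Automata: A Tight Hardness Result under ETH

Claude

*Autonomous unpublished manuscript*

This note studies the cost of playing a repeated game well against a known *Probabilistic Transitions Automaton* (*PTA*) that has very few states. With $n$ states and $N\ge n$ rounds, dynamic programming reaches any constant accuracy in time $N^{O(n)}$. We show that under the Exponential Time Hypothesis this exponent is optimal up to a constant factor, already for $n=\log N$ and for every non-trivial constant accuracy. If the transitions may depend on the round number, then $n=\log\log N$ states suffice.

We use the model of [9]. A *PTA* $M=(Q,q_0,\gamma,\tau)$ has $n=|Q|$ states and starts in $q_0$. In state $q$ it plays 1 with probability $\gamma(q)$ and 0 otherwise. The player simultaneously plays $a\in\{0,1\}$, and the next state is drawn from $\tau(q,a,\cdot)$. The player sees the actions of $M$ but not its states. In a *clocked PTA*, $\gamma$ and $\tau$ may depend on the round. These are partially observable Markov decision processes with two actions and two observations, time-homogeneous and time-varying respectively.

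A game $G$ is a $2\times2$ matrix of rational payoffs in $[0,1]$. Let $\mathrm{val}_N(M)$ be the optimal expected average payoff over $N$ rounds, and let
$$g(p)=\max_a\,[(1-p)G(a,0)+pG(a,1)].$$
Write $g_{\min},g_{\max}$ for the extremes of $g$ on $[0,1]$, and $\Delta=g_{\max}-g_{\min}$. We fix a game with $\Delta>0$, such as penny-matching, where $\Delta=1/2$.¹ The value lies in $[g_{\min},g_{\max}]$, so error $\Delta/2$ is trivial to achieve.

Papadimitriou and Tsitsiklis [16] proved that exact finite-horizon planning is $\mathcal{PSPACE}$-complete. For *PTA*'s, error $\Omega(1/\sqrt n)$ is shown to be $\mathcal{PSPACE}$-hard in [9]. Hardness of approximation for general processes appears in [3, 11, 14], and quasipolynomial algorithms are known when the observations are sufficiently informative [6, 11]. Without such assumptions, the standard method places a grid on the distributions over states [13] and takes time $(nN/\epsilon)^{O(n)}$.²

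The authors of [9] ask whether time exponential in $n$ and polynomial in $1/\epsilon$ is possible, and announce an algorithm whose dependence on $N$ is linear. The reductions just cited spend a state on every variable, clause or gate, so they are consistent with time $2^{O(n)}N$. The undecidability proof of Condon and Lipton [5] does not exclude this either, since its number of rounds is at least doubly exponential in the space simulated. We prove that $n$ must appear in the exponent of $N$.

By [12], the Exponential Time Hypothesis (ETH) implies that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$. Call an integer function $n(N)$ *admissible* if it is nondecreasing, computable in time $poly(N)$, and satisfies $n(2N)=O(n(N))$ and $n(N)=N^{o(1)}$. All running times omit factors polynomial in the input length.

**Theorem 1** *Assume ETH. Fix $\epsilon<\Delta/2$ and an admissible function $n(N)$. No algorithm approximates $\mathrm{val}_N(M)$ within $\epsilon$ in time $N^{o(n)}$ on either of the following classes:*

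*(a) PTA's with $n=n(N)$ states, provided $n(N)\ge\log N$;*

*(b) clocked PTA's with $n=n(N)$ states, provided $n(N)\ge\log\log N$.*

In particular, at constant error, ETH excludes time $2^{o(n^2)}poly(N)$ for *PTA*'s and time $2^{2^{o(n)}}poly(N)$ for clocked *PTA*'s. Under randomized ETH, Theorem 1 also applies to playing an $\epsilon$-optimal strategy, since its payoff can be estimated by simulation. The next theorem treats still smaller automata.

**Theorem 2** *(a) Assume ETH and fix $\epsilon<\Delta/2$. The value of a PTA cannot be approximated within $\epsilon$ in time $2^{o(n^3)}(\log N)^{o(n^2)}$, where $N$ is given in binary.*

*(b) Assume ETH, and let $\epsilon$ be part of the input. The value of a PTA cannot be approximated within $\epsilon$ in time $2^{2^{o(n)}}poly(N,1/\epsilon)$.*

*(c) Fix $\epsilon<\Delta/2$ and $\delta\in(0,1)$. Let $N$ be given in binary, and let a clocked PTA be given by a circuit that maps a round number to its tables. For some constant $n$, approximating the value within $\epsilon$ for $n$-state automata is $\mathcal{EXP}$-complete, and unconditionally cannot be done in time $2^{(\log N)^{1-\delta}}$.*

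Both theorems come from a simulation of Arthur-Merlin games. An *Arthur-Merlin machine* for a language $L$ is a Turing machine with read-only input that receives, at each step, a bit from a prover and then a public fair coin. If $x\in L$, some prover makes it accept with probability at least $2/3$. Otherwise no prover exceeds $1/3$. Its time and space bounds hold on all paths.

**Theorem 3** *Fix such a machine $A$ and a constant $\epsilon>0$. Suppose that on input $x$ it uses space at most $k\ell$ and time at most $2^\ell$, where $k\le2^\ell$ and $|x|\le k^2\ell$. One can construct*

*(a) for any integer $1\le w\le\ell$, a PTA with $O(k+\ell/w+w)$ states and a bound $N_0=2^{O(2^w\ell)}$;*

*(b) for any integer $1\le d\le\ell$, a clocked PTA with $O(k+d)$ states and a bound $N_0=2^{O(\ell^{1+1/d})}$;*

*such that for all $N\ge N_0$, the value is at least $g_{\max}-\epsilon$ if $x\in L$ and at most $g_{\min}+\epsilon$ if $x\notin L$. The tables for any one round are computable in time $poly(k,\log N)$.*

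Thus, in the ranges of Theorem 1, each hidden state is worth $\Omega(\log N)$ bits of memory. We do not determine the exact complexity below those ranges. In particular, we do not exclude time $2^{poly(n)}N$ for unclocked *PTA*'s at constant error.

Several ingredients are classical. Letting the prover hold the memory, subject to private spot checks, is the method of [4, 7, 9]. Comparing words through a squared difference of probabilities goes back to Nasu and Honda [15] (see [17]). Our guards adapt Freivalds' equality test [8], and repeating a test until a rare decisive outcome is from [5, 8]. The amplifying formula is Valiant's [18], and evaluating such formulas in small memory is familiar from the coin problem [1, 2]. Our contribution is a way to combine these checks so that an exponentially small bias is amplified at a small *additive* cost in states.

¹ If $\Delta=0$, one of the two affine functions defining $g$ is identically equal to $g$. Always playing that action is then optimal.

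² The optimal total payoff with at most $N$ rounds left is $N$-Lipschitz in the $\ell_1$ distance between distributions. Rounding the distribution by $\epsilon/N$ after every round therefore changes the total by at most $\epsilon N$.

**Proof of Theorem 3:** In outline, the player keeps the tape of $A$ and the automaton checks his reports of it. A block of $\ell$ symbols can be stored in the *probability* that a single bit equals 1. This lets $O(k)$ states check $k\ell$ cells, but the outcome is only a coin of bias $2^{-O(\ell)}$.

Amplifying this bias needs a counter that the automaton cannot afford, so the player keeps the counter too. At any time the automaton secretly does one of two jobs: it produces the coin, or it guards the counter and fakes the coin. A single coin reveals little about which job was done, so the player can never lie safely. With a clock, the counter needs only $O(\log\ell)$ bits.

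*Step 1: Verifiers.* In each step, a *verifier* reads a symbol chosen by the player, makes a random transition, and displays a symbol determined by its new state. Both alphabets have constant size. It has absorbing states *Accept* and *Reject*, each with its own display. The transitions of a clocked verifier may depend on the step number.

**Lemma 1** *Given a (clocked) verifier with $n$ states, an integer $T\ge1$ and a rational $\xi\in(0,1)$, there is a (clocked) PTA $M$ with $O(n)$ states such that the following holds for all $N\ge cT/\xi^2$, where $c$ is a constant. If some strategy reaches Accept within $T$ steps with probability at least $\alpha$, then $\mathrm{val}_N(M)\ge g_{\min}+\alpha\Delta-2\xi$. If no strategy ever reaches Accept with probability above $\alpha'$, then $\mathrm{val}_N(M)\le g_{\min}+\alpha'\Delta+\xi$.*

**Proof:** Let every non-absorbing state jump to *Reject* with probability $\xi/T$ at each step. This lowers the first probability by at most $\xi$ and does not raise the second. Implement a step by $c$ rounds, in which first the player and then the automaton spell their symbols in binary. After announcing *Accept*, the automaton forever plays a bias that maximizes $g$. After announcing *Reject*, it plays one that minimizes $g$. The expected number of rounds before absorption is at most $cT/\xi\le\xi N$, so these rounds affect the average payoff by at most $\xi$. $\square$

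*Step 2: A slightly biased coin.* Let $p^*=(3-\sqrt5)/2\approx0.382$.

**Lemma 2** *There are $T_0=2^{O(\ell)}$, $\theta=2^{-O(\ell)}$, a rational $p_0$ with $|p_0-p^*|\le\theta/24$, and an unclocked verifier $W$ with $O(k)$ states, as follows. An interaction with $W$, called a run, either continues forever or ends with the display of a bit $Z$.*

1. *The state has a public part with $O(1)$ values. This part evolves on its own, and determines all displays before $Z$ and the end of the run.*
2. *Given any finished transcript, $\Pr[Z=1]\in[1/4,1/2]$.*
3. *If $x\in L$, some strategy ends the run in exactly $T_0$ steps with $\Pr[Z=1]\ge p_0+\theta/3$.*
4. *If $x\notin L$, every strategy has $\Pr[\text{the run ends and }Z=1]\le p_0-\theta/3$.*

**Proof:** We first put $A$ in a normal form. A finite control sweeps repeatedly in one direction over a circular tape of $k$ blocks, each of $\ell$ cells. The last cell of each block carries an end mark, and the last block has a special end-of-sweep mark. The input is padded to $k$ *pages* of $k\ell$ symbols, with its first symbol flagged, and is fed cyclically at one page per sweep. In a step, the control reads a triple (mark, input symbol, work symbol), a prover bit and a coin. It then rewrites the work symbol and advances. During the first sweep it treats all work symbols as blank.

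Such a machine simulates $A$ with slowdown $poly(k,\ell)$, using a control and alphabet that depend only on $A$. It keeps the tapes of $A$ and a few $O(\ell)$-bit counters on separate tracks. The input head is represented by a page number and a marked cell. To move a marker left, it advances an auxiliary marker one cell per sweep until that marker stands just before the original. By counting sweeps, it halts at an end-of-sweep mark after exactly $T_0=2^{O(\ell)}$ steps. We arrange that the control never halts at any other mark, whatever it reads.

In each step of $W$, the player supplies the triple and the prover bit. The verifier tosses and displays the coin, and runs the control. This is the public part.

Cut the supplied triples after each end mark, obtaining blocks $u_1,u_2,\dots$. A finished run is *truthful* if for every block $j$:

- (I) the marks and input symbols of $u_j$ are the correct ones for the $j$th block of the computation;
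- (W) if $j>k$, the work symbols supplied in $u_j$ are those that the control wrote while reading $u_{j-k}$.

A truthful run is a genuine computation. Each condition asserts that two words are equal.

Number the letters of these words $1,\dots,r$, and put $b=2r+2$. Define $\phi$ to be 0 on the empty word, and $\phi(ua)=(\phi(u)+2a)/b$. Then $0\le\phi<1$. The values of two words differ by at least $1/b$ if their last letters differ or exactly one of them is empty. Appending a common letter divides the difference by $b$. Hence
$$u\ne v\ \Longrightarrow\ |\phi(u)-\phi(v)|\ge b^{-\min(|u|,|v|)-1}.$$

One bit of memory suffices to sample a bit of mean $\phi(u)$. Start with $X=0$, and on letter $a$ set $X$ to 1 with probability $(X+2a)/b$ and to 0 otherwise. A *test* of $u$ against $v$ draws independent bits $X_1,X_2$ of mean $\phi(u)$ and $Y_1,Y_2$ of mean $\phi(v)$. Its score is
$$\sigma=-(X_1-Y_1)(X_2-Y_2),\qquad \mathbb E\,\sigma=-(\phi(u)-\phi(v))^2 .$$

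The verifier privately performs at most one test per run. Until it starts one it is *idle*, and counts sweeps modulo $k$. Put $\rho=1/(4T_0)$. At the start of a block, an idle verifier has the following mutually exclusive options, each taken with probability $\rho$.

- Sample $X_1,X_2$ from the word written in this block. Sample $Y_1,Y_2$ from the work symbols supplied $k$ blocks later.
- If the block begins a sweep, there is one further option for each $i\le k$. Draw $X_1,X_2$ from hard-wired probabilities for the correct marks and input symbols of block $i$ of the current page. Skip $i-1$ blocks, and sample $Y_1,Y_2$ from the marks and input symbols supplied in the next one.

During a test the sweep count is forgotten. Only a countdown from at most $k$ and a few bits are kept, so $W$ has $O(k)$ states. If no test is completed, set $\sigma=0$.

The transcript is independent of the private randomness, so fix a finished transcript. Every test has expected score at most 0, and $\mathbb E\,\sigma=0$ if the run is truthful. Otherwise, let $j$ be the first block that violates a condition. The earlier blocks belong to a genuine computation, so there is a correctly aligned test of this condition, preceded by at most $2T_0$ options. That test is performed with probability at least $\rho/2$, and one of its words has length $\ell$. Thus
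$$\mathbb E\,\sigma\le-\kappa,\qquad \kappa=\tfrac{\rho}{2}\,b^{-2\ell-2}.$$

Put $\theta=\kappa/20$. When the control halts, let $Z=1$ with probability $p_0+\sigma/10+\theta$ if it accepts, and $p_0+\sigma/10-\theta$ if it rejects. These numbers lie in $[1/4,1/2]$. Given the transcript, $\Pr[Z=1]$ equals $p_0\pm\theta$ on a truthful run, according to the verdict, and is at most $p_0-\theta$ on any other run. Truthful play with the best prover gives item 3. If $x\notin L$, a truthful accepting run has probability at most $1/3$, which gives item 4. $\square$

*Step 3: Two counters.* Consider the complete binary formula of even height $H$, with OR gates at odd heights and AND gates at even heights. On independent inputs of mean $p$, every two levels apply the map $F(p)=p^2(2-p)^2$, and
$$F(p)-p=p(1-p)(p-p^*)(3-p^*-p).$$

For $p\in(0,1)$ other than $p^*$, let $y=|p-p^*|$, and let $z$ be the distance from $p$ to the endpoint of $[0,1]$ on its side of $p^*$. The map moves $p$ toward that endpoint by at least $\mu yz$, where $\mu=p^*$ if $p>p^*$ and $\mu=1-p^*$ otherwise. So $y/z$ grows by a factor of at least $1+\mu(y+z)=1+p^*(1-p^*)>1.2$.

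Hence, for any constant $\eta>0$, there is an even $H_0=O(\ell)$ such that every even $H\ge H_0$ has the following property. The formula equals 1 with probability at most $\eta$ when $p=p^*-\theta/8$, and equals 0 with probability at most $\eta$ when $p=p^*+\theta/8$.

Evaluate the formula from left to right, skipping subtrees that no longer matter. Number the leaves by $H$-bit integers $t$, with least significant bit $t_1$. Let $t[j]$ be $t$ with bit $j$ set and all lower bits cleared. Suppose leaf $t$ is read and has value $Z$. Let $J(t,Z)$ be the least $j$ such that $t_j=0$ and $Z$ does not decide a gate of height $j$. The second condition means that $j$ is odd if $Z=0$ and even if $Z=1$. The value $Z$ passes up through all lower ancestors, so the next leaf to read is $t[J(t,Z)]$. If no such $j$ exists, the formula equals $Z$.

This gives two *counters*. Each starts in state 0, reads at most $2^H$ bits, and outputs a verdict.

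- The *unclocked counter* stores $t$, and takes each incoming bit as the value of that leaf. It has $H$ bits of state.
- The *clocked counter* takes incoming bit number $e=0,\dots,2^H-1$ as the value of leaf $e$. State 0 means that leaf $e$ is to be read. State $j\in\{1,\dots,H\}$ means that the next leaf to read is $e[j]$. Two more states record a finished evaluation, for $H+3$ in all. On receiving $Z$, it first replaces state 0 by $J(e,Z)$, or by "finished with $Z$" if $J$ is undefined. If the state is then the position of the lowest zero bit of $e$, it becomes 0. The verdict is given after the last bit.

In both cases a *checker* with $O(1)$ states can verify an update and extract any verdict, given $Z$ and reading the old and new states in parallel from the low bit. The unclocked checker requires new bits 0 below position $J$, a 1 at $J$, and unchanged bits above it. In the clocked case the update is the identity on all but at most two states. The clock and $Z$ determine those states and their images, so a constant number of equality flags suffice.

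**Lemma 3** *Let $H\ge H_0$ be even, and feed either counter from a random process that may stop at any time. If, given any past, the next bit arrives and equals 1 with probability at most $p^*-\theta/8$, then verdict 1 has probability at most $\eta$. If, given any past, the next bit arrives and equals 0 with probability at most $1-p^*-\theta/8$, then verdict 0 has probability at most $\eta$.*

**Proof:** Let $v$ be the probability of verdict 1 from the current state and time under independent bits of mean $p^*-\theta/8$. Set $v=0$ if the process stops before a verdict. The formula that remains to be evaluated is monotone, so $v$ is at least as large after reading 1 as after reading 0. Hence $v$ is a supermartingale, and its initial value is at most $\eta$. The second statement is symmetric. $\square$

*Step 4: Guarding the counter.* We write the state of the counter as $d$ *digits* of $w$ bits each, with state 0 written as all zeros. For part (a), let $d$ be the least even integer with $dw\ge H_0$, and use the unclocked counter with $H=dw$. For part (b), use the clocked counter with $H=H_0$ and $w=\lceil\log(H+3)/d\rceil$. In both cases $H=O(\ell)$. For a small rational constant $\xi>0$, set
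$$\eta=\frac{\xi}{4},\qquad D=2^w,\qquad B=\Big\lceil \frac{128\,d\,2^H}{\xi^2}\Big\rceil,$$
$$\pi=\frac{B^{2-D}}{4d},\qquad \nu=\frac{B^{1-D}}{2},\qquad \beta=\frac{\xi\pi}{16}.$$

The final verifier $V$ works in *cycles*, and a cycle is a sequence of *epochs*. An epoch consists of a run, which produces a bit $Z$, followed by a *recitation*. In the recitation the player sends the old and new counter states in parallel. He marks the end of each digit, using a special mark for the last digit. The verifier displays blanks during the recitation and rejects at its end if the checker fails. In part (b) it also rejects any run whose length is not $T_0$ and any recitation in the wrong format, so all epochs have the same length.

A recitation is a *lie* unless it has the correct format and its old state equals the new state of the preceding recitation. In the first epoch of a cycle the old state must be 0.

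During a run, $V$ is either *free* or *guarding*. When free, it executes $W$. When guarding, it executes only the public part of $W$ and displays an independent $Z$ of mean $p_0$.

For a digit with bits $c_0,\dots,c_{w-1}$ and a sign $s\in\{0,1\}$, define its *$s$-weight* to be $\sum_{j:\,c_j=s}2^j$. The two weights of a digit sum to $D-1$. During a recitation $V$ acts as follows.

- If it was free, it picks each pair $(i,s)\in\{1,\dots,d\}\times\{0,1\}$ with probability $1/(4d)$, and no pair with probability $1/2$. Having picked $(i,s)$, it *arms* that guard with probability $B^{-a}$, where $a$ is the $s$-weight of digit $i$ of the new state. It is guarding in the next run if the guard was armed, and free otherwise.
- If it was guarding with $(i,s)$, it examines digit $i$ of the old state. It rejects if that digit has the wrong length or end mark. Otherwise it rejects with probability $B^{-(D-1-a')}$, where $a'$ is the $s$-weight of the digit. If it does not reject, it is free in the next run.

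A cycle starts as though a free verifier had just heard the new state 0. It ends when the checker extracts a verdict and $V$ has not rejected. With probability $\beta$ the verdict is final, and $V$ enters *Accept* for verdict 1 or *Reject* for verdict 0. Otherwise a fresh cycle starts.

We now count states. The probability $B^{-a}$ is realized with one flag, which survives bit $j$ with probability $B^{-2^j}$ when $c_j=s$. The probability $B^{-(D-1-a')}$ is realized in the same way, using the bits with $c_j\ne s$. With a clock all positions are known, so guards need $O(d)$ states.

Without a clock, $V$ counts digits and makes its choice of $i$ on reaching that digit, with the appropriate conditional probability. It then forgets $i$. It counts positions within the digit, remembers the end mark, skips $d-1$ further digits, and counts positions again. This takes $O(d+w)$ states. It agrees with the description above up to and including the first lie of a cycle, which is all that we shall use.

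The private part of $W$ and a guard are never held together. So $V$ has $O(k+d+w)$ states in part (a), and $O(k+d)$ states in part (b).

*Step 5: Analysis.* We may assume that the player is deterministic. Within a cycle, condition on a visible history that contains no lie and no rejection.

At the start of a run, $V$ is free with probability at least $1/2$. This is because a free verifier stays free with at least that probability, and a guard that does not reject becomes free. By Lemma 2, the conditional probability that the run ends with $Z=1$ is at most $p_0-\theta/6\le p^*-\theta/8$ if $x\notin L$. If $x\in L$, the strategy of item 3 makes it at least $p^*+\theta/8$. So Lemma 3 applies until the first lie.

Next we show that the first lie is caught with probability at least $\pi/8$, unless it never ends. The displays before $Z$ say nothing about whether $V$ is free or which guard it holds. By item 2 of Lemma 2, seeing $Z$ lowers the probability of each of these possibilities by a factor of at most 2. Thus $V$ was free before the preceding recitation with probability at least $1/4$. Conditioning on its not rejecting there only raises this probability. After one more run, guard $(i,s)$ is therefore armed with conditional probability at least
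$$\frac18\cdot\frac{B^{-a}}{4d},$$
where $a$ is the $s$-weight of the true digit $i$. The same bound holds in the first epoch.

Let $i$ be the first digit at which the lie departs from the truth. If its length or end mark is wrong, take the sign with $a\le\lfloor(D-1)/2\rfloor\le D-2$. If its value is wrong, take the sign with $a'\ge a+1$, for which $B^{-a}B^{-(D-1-a')}\ge B^{2-D}$. Either way $V$ rejects with probability at least $\pi/8$.

A player who never lies has $a'=a$. His probability of being rejected by a guard in any given epoch is at most $2d\cdot B^{1-D}/(4d)=\nu$.

Now condition on the history at the start of a cycle. Let $P_1$ and $P_0$ be the probabilities that the cycle ends with verdicts 1 and 0. Let $P_\perp=1-P_1-P_0$ be the probability that it is rejected earlier or never ends. The cycle is the last one with probability
$$R=\beta(P_1+P_0)+P_\perp\ \ge\ \max(\beta,P_\perp).$$
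At most one cycle is the last, so the expected sum of $R$ over all cycles that are begun is at most 1.

Suppose $x\notin L$, and let $\lambda$ be the probability of a lie in the cycle. Then $P_1\le\eta+\lambda$ and $P_\perp\ge\lambda\pi/8$. The cycle leads to *Accept* with probability
$$\beta P_1\le\beta\eta+\frac{8\beta}{\pi}P_\perp\le\frac{3\xi}{4}R .$$
Summing over cycles, every strategy reaches *Accept* with probability less than $\xi$.

Suppose $x\in L$. Let the player follow item 3 of Lemma 2 in each run and recite the counter correctly. Then $P_0\le\eta$ and $P_\perp\le2^H\nu$. By the choice of $B$,
$$\frac{2^H\nu}{\beta}=\frac{32\,d\,2^H}{\xi B}\le\frac{\xi}{4}.$$
The cycle leads to *Reject* with probability $\beta P_0+P_\perp\le\xi R/2$, so the total probability of rejection is at most $\xi/2$. After $\lceil\beta^{-1}\ln(2/\xi)\rceil$ cycles, play continues with probability at most $\xi/2$. Hence *Accept* is reached with probability at least $1-\xi$ within
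$$T=O\big(\beta^{-1}2^H(T_0+dw)\big)=B^{D}\,2^{O(\ell)}=2^{O(2^w\ell)}$$
steps. In part (a), $d=O(\ell/w)$. In part (b), $2^w=O(\ell^{1/d})$.

Apply Lemma 1 with $\xi\le\epsilon/3$, $\alpha=1-\xi$ and $\alpha'=\xi$. This gives the stated values and bounds. All transition probabilities are explicit rationals, computable from $x$ and the round number in time $poly(k,\log N)$. $\square$

**Proof of Theorem 1:** A 3SAT formula with $m$ clauses has length $O(m\log m)$. A machine $A$ can receive an assignment from the prover and check it in space $O(m)$ and time $poly(m)$. Use Theorem 3 with an error $\epsilon'$ such that $2\epsilon+2\epsilon'<\Delta$. An approximation within $\epsilon$ then decides satisfiability.

Choose large constants $C_1,C_2,C_3$, in this order. Let $N$ be the least power of 2 with $n(N)\log N\ge C_3m$, and put
$$n=n(N),\qquad k=\lfloor n/C_1\rfloor,\qquad \ell=\lfloor(\log N)/C_2\rfloor .$$
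Admissibility gives $n\log N=O(m)$. Both $k$ and $poly(m)$ are $N^{o(1)}$, and so are at most $2^\ell$ for large $m$. Since $\log m\le\log n+\log\log N\le2n$, we have $k=\Omega(\log m)$. For large $C_3$, then, the space is at most $k\ell$ and the input length is at most $k^2\ell$.

For (a), take $w=1$. The automaton has $O(k+\ell)\le n$ states, and $N_0=2^{O(\ell)}\le N$.

For (b), take $d=\min(k,\ell)$. The automaton has $O(k)\le n$ states. Since $n\ge\log\log N$, the factor $\ell^{1/d}$ is bounded in terms of $C_1$, so $N_0\le N$ for large $C_2$.

Add unreachable states to obtain exactly $n$. The reduction takes time $poly(N)=2^{o(m)}$, and $N^{o(n)}=2^{o(m)}$. This contradicts ETH. $\square$

**Proof of Theorem 2:** (a) Use the same machine with $k=w=\lceil Cm^{1/3}\rceil$ and $\ell=k^2$, for a large constant $C$. Theorem 3(a) gives $n=\Theta(k)$ and $\log N=2^{O(k)}$. The construction and the assumed algorithm together take time $2^{o(k^3)}=2^{o(m)}$.

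(b) Take $k=\lceil\log m\rceil$ and $\ell=\lceil Cm/k\rceil$. Use the verifier of Lemma 2 alone, accepting if $Z=1$ and rejecting if $Z=0$. By Lemma 1 with $\xi=\Delta\theta/10$, the values in the two cases are separated by more than $\Delta\theta/3$. Take $\epsilon=\Delta\theta/6$. Then $n=\Theta(\log m)$, while $N$ and $1/\epsilon$ are $2^{O(m/\log m)}$. The assumed algorithm runs in time $2^{o(m)}$.

(c) Membership in $\mathcal{EXP}$ follows from the grid algorithm. Goldwasser, Kalai and Rothblum [10] proved that every language in $\mathcal P$ has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time. By padding, every language in $\mathrm{DTIME}(2^{O(|x|)})$ has an Arthur-Merlin machine that satisfies the hypotheses of Theorem 3 with $k=1$ and $\ell=O(|x|)$.

Take $d=\lceil1/\delta\rceil$. Theorem 3(b) gives a polynomial-time reduction to automata with a constant number of states and $\log N=O(|x|^{1+\delta})$. Applying it to an $\mathcal{EXP}$-complete language in this class proves hardness. Now apply it to a language in $\mathrm{DTIME}(2^{2|x|})\setminus\mathrm{DTIME}(2^{|x|})$, which exists by the time hierarchy theorem. Since $(\log N)^{1-\delta}=o(|x|)$, the time bound follows. Let $n$ be the larger of the two state counts. $\square$
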